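\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ce}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{thma}{Theorem}
\newtheorem{corr}[thma]{Corollary}
\newtheorem{lem}[thma]{Lemma}

\begin{document}
\title{Compressive Retrieval of Non-Cyclic Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyclic shift between two signals can be read from one Fourier coefficient of each. A delay between two sensors is not cyclic, because each sensor records samples that the other misses. We ask how many linear measurements are then needed, when both sensors record $n$ samples of a white Gaussian source and the delay is at most $n/2$. For Fourier coefficients the answer is $\Theta(\log n)$. We show that this is far from optimal: an explicit sensing matrix with $O(\sqrt{\log n})$ rows recovers the delay with high probability, and it tolerates polynomially small noise. We also show that every sensing matrix needs $\Omega(\sqrt{\log n/\log\log n})$ rows, even without noise. Both bounds extend to small error probabilities. For error-free recovery the optimum is of order $\sqrt n$ and is attained by time samples.
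\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} microphones that listen to the same source hear it with a relative delay, and the delay reveals the direction of the source. Passive sonar and radio localization work in the same way. The waveform is unknown and of no interest, so each sensor would like to keep only a few measurements of it.

Ohlsson, Eldar, Yang and Sastry \cite{OEYS} formulated this task as \emph{compressive shift retrieval}. They showed that a single nonzero Fourier coefficient of each signal, at a suitable frequency, determines the shift. Their shifts are cyclic: what leaves the window at one end returns at the other. This matters, because their argument rests on Fourier vectors being eigenvectors of the shift. A physical delay pushes new samples into the window, and no finitely supported vector is an eigenvector of it. This leads to the question: \emph{How many linear measurements does shift retrieval take when the shift does not wrap around?}

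There is a natural guess. The samples seen by only one sensor act as noise, and for delays comparable to the window length $n$ this noise is about as strong as the signal. Each measurement should then carry a bounded number of bits, so about $\log n$ measurements should be needed. We prove that the guess is right for Fourier coefficients.

Our main result is that it is wrong in general. The optimal number of measurements is $(\log n)^{1/2+o(1)}$. In the construction, one sensor uses Gaussian pulses spaced in frequency and the other uses Gaussian pulses spaced in time. For every delay, $m$ such measurements obey a linear relation with error $e^{-cm^2}$ times a power of $n$, and the relation identifies the delay. The converse shows that the exponent $m^2$ cannot be improved by more than a factor $\log m$, whatever the sensing matrix. This leaves a gap of $\sqrt{\log\log n}$ in the number of measurements, which we have not closed.

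\subsection{Prior Work}

The cyclic problem of \cite{OEYS} was revisited through circulant matrices in \cite{Rusu}, and linear sketches for cyclic shifts of strings appear in \cite{AGMP}. Circulant sensing matrices were used in \cite{VM} to retrieve shifts smaller than the number of measurements. Compressive matched filtering \cite{ERW,MR} locates a known template from random measurements, whose number grows logarithmically with the search range. Here both signals are unknown and compressed.

The closest model is that of Boyle \emph{et al.} \cite{Boyle}, where two parties hold overlapping windows of a random bit string. For offsets up to $R$, they recover the offset with error probability $\tilde O(R/n)$ from $\log R+O(1)$ bits. Their messages are nonlinear hashes, and their costs are bits and queries. We count linear measurements, as in \cite{OEYS}. We know of no earlier sublogarithmic linear scheme for our problem, and of no lower bound for it that grows with $n$. Sparse rulers \cite{Leech}, which describe our error-free case, are standard in covariance sampling \cite{RLL}.

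Several of our tools are classical. The construction uses Poisson summation for the Gaussian. The resulting two expansions of a Gaussian comb are familiar from Gottesman--Kitaev--Preskill states \cite{GKP,MYK}. Counting subspace intersections by the degree of a Wronskian is the method of \cite{GK}, and we use Frobenius' factorization of a differential operator as in \cite{VP}. We also use determinantal sampling \cite{HKPV}, backward greedy removal as in subset selection \cite{AB}, and Tur\'an's first main theorem \cite{Turan}.

\subsection{Notation and Assumptions}

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $^*$ is the conjugate transpose. We write $\preceq$ for the positive semidefinite order, $\oplus$ for the block diagonal sum, and $\ii=\sqrt{-1}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

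Let $n\ge8$ and $L=\lfloor n/2\rfloor$. The source $(u_t)_{t\in\Z}$ has independent standard circular complex Gaussian entries. The sensors record $\bs x,\bs y\in\Ce^n$, where
\begin{equation}
x_t=u_t,\qquad y_t=u_{t-l},\qquad 0\le t<n,
\end{equation}
and $l\in\{1,\dots,L\}$ is the true shift. An estimator sees only $\bs v=\bs A\bs x$ and $\bs z=\bs A\bs y$, with $\bs A\in\Ce^{m\times n}$. Its error probability is averaged over a uniform $l$, although our upper bounds hold for each $l$.

We denote by $m^\star(n,\varepsilon)$ the least $m$ for which error probability at most $\varepsilon$ is achievable. Drawing $\bs A$ at random does not lower this number, by averaging. Giving the sensors different matrices lowers it by at most a factor of two, since the matrices can be stacked.

\subsection{Organization}

Section \ref{sec:free} gives the construction and the converse for noise-free measurements. Section \ref{sec:fourier} treats Fourier coefficients, Section \ref{sec:noisy} treats noise, and Section \ref{sec:con} concludes. The proofs are collected in the appendices.

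\section{Noise-Free Retrieval of Non-Cyclic Shifts}\label{sec:free}

Let $\mathcal H_s$ be the hypothesis $l=s$. To test it, we look for a linear relation between $\bs z$ and $\bs v$ that nearly holds under $\mathcal H_s$ and fails otherwise. This calls for a function that lies close to the row space of $\bs A$ both before and after translation by $s$. The function may depend on $s$, but the row space may not.

We use a Gaussian multiplied by a periodic comb. By Poisson summation,
\begin{equation}\label{eq:theta}
\vartheta(\tau)\triangleq\sum_{k\in\Z}e^{-\pi(\tau-k)^2}=\sum_{k\in\Z}e^{-\pi k^2}e^{2\pi\ii k\tau}.
\end{equation}
Since $\tau^2+(\tau-b)^2=2(\tau-b/2)^2+b^2/2$, we have for all real $\tau,\mu$
\begin{align}
e^{-\pi\tau^2}\vartheta(\tau-2\mu)
&=\sum_{k\in\Z}e^{-\pi k^2-4\pi\ii k\mu}\;e^{-\pi\tau^2+2\pi\ii k\tau}\label{eq:exp1}\\
&=\sum_{k\in\Z}e^{-\pi(k+2\mu)^2/2}\;e^{-2\pi(\tau-\mu-k/2)^2}.\label{eq:exp2}
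\end{align}
The first line combines a fixed family of pulses. The second combines another fixed family, translated by $\mu$. In both lines the coefficients decay like a Gaussian, so few terms are needed.

Fix an integer $M\ge1$, and put
\[
n_0=\lfloor n/4\rfloor,\qquad t_0=n-n_0,\qquad \sigma=n_0/M,\qquad \tau_t=(t-t_0)/\sigma .
\]
Let $\bs A_M$ be the matrix whose $12M+2$ rows are the following functions, restricted to $0\le t<n$:
\begin{align*}
\phi_k(t)&=e^{-\pi\tau_t^2+2\pi\ii k\tau_t}, &&-M\le k\le M,\\
\psi_k(t)&=e^{-2\pi(\tau_t-k/2)^2}, &&-8M\le k\le 2M.
\end{align*}
We only use the measurements $z_k=\sum_{t=0}^{n-1}\phi_k(t)y_t$ and $v_k=\sum_{t=0}^{n-1}\psi_k(t)x_t$. The residual of $\mathcal H_s$ is
\begin{equation}\label{eq:rho}
\rho_s=\sum_{k=-M}^{M}e^{-\pi k^2-4\pi\ii ks/\sigma}z_k-\sum_{k=-8M}^{2M}e^{-\pi(k+2s/\sigma)^2/2}v_k,
\end{equation}
and the estimate is
\begin{equation}\label{eq:test}
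\hat l=\argmin_{1\le s\le L}|\rho_s|.
\end{equation}

\begin{thma}[\bf Shift Recovery from Gaussian Combs]\label{thm:upper}
With the sensing matrix $\bs A_M$, the test \eqref{eq:test} fails with probability at most $Cn^{5/2}e^{-\pi M^2}$, whatever the true shift.
\end{thma}

Thus $O(\sqrt{\log(n/\varepsilon)})$ measurements give error probability $\varepsilon$. Evaluating the test takes $O(Mn)$ multiplications.

A converse cannot come from counting bits, since a noise-free measurement can carry arbitrarily many. In the cyclic problem, one measurement carries them all. The next theorem shows that the finite window alone limits what can be learned.

\begin{thma}[\bf Limit for All Sensing Matrices]\label{thm:lower}
Let $64m^2\le L$ and $0<\varepsilon\le1/2$. If some $\bs A\in\Ce^{m\times n}$ and some estimator have error probability at most $\varepsilon$, then
\[
m^2\log(2m)\ge c\log(n/\varepsilon).
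\]
\end{thma}

The proof shows that, for any $\bs A$ with orthonormal rows, the covariance of $(\bs z,\bs v)$ has determinant at least $(2m)^{-Cm^2}$ for three quarters of the shifts (Lemma \ref{lem:blocks}). For these shifts the mutual information between $\bs z$ and $\bs v$ is $O(m^2\log(2m))$, however long the window is.

Some restriction of the form $m^2=O(L)$ is needed, because beyond it the error can vanish. Let $r(n)$ be the least size of a set $T\subseteq\{0,\dots,n-1\}$ whose differences include all but at most one of $1,\dots,L$.

\begin{thma}[\bf Error-Free Shift Recovery]\label{thm:zero}
We have $m^\star(n,0)=r(n)$, and the optimum is attained by time samples. Moreover, $\sqrt{2(L-1)}\le r(n)\le2\lceil\sqrt L\,\rceil$.
\end{thma}

Together, the three theorems cover every error probability up to $1/2$.

\begin{corr}[\bf Optimal Number of Measurements]\label{cor:main}
Let $0\le\varepsilon\le1/2$ and $\lambda=\min\{n,\log(n/\varepsilon)\}$, with $\lambda=n$ if $\varepsilon=0$. Then
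\[
c\sqrt{\lambda/\log\lambda}\le m^\star(n,\varepsilon)\le C\sqrt\lambda .
\]
\end{corr}

\section{Retrieval of Non-Cyclic Shifts using Fourier Coefficients}\label{sec:fourier}

Now let $\bs A$ be a partial Fourier matrix. Its rows are $n^{-1/2}(\omega^{-kt})_{0\le t<n}$, where $\omega=e^{2\pi\ii/n}$ and $k$ ranges over a set $\mathcal K$ of $m$ residues modulo $n$. With the measurements indexed by $\mathcal K$, the correlation test of \cite{OEYS} is
\begin{equation}\label{eq:corr}
\hat l=\argmax_{1\le s\le L}\ \Re\sum_{k\in\mathcal K}\omega^{ks}z_k\overline{v_k}.
\end{equation}

\begin{thma}[\bf Shift Recovery from Fourier Data]\label{thm:fourier}
The following hold.
\begin{itemize}
\item[1)] If $8\log n\le m\le n$, there is a set $\mathcal K$ of size $m$ for which \eqref{eq:corr} fails with probability at most $ne^{-cm}$.
\item[2)] If some estimator has error probability at most $1/2$ with a partial Fourier matrix, then $m\ge c\log n$.
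\end{itemize}
\end{thma}

The test of \cite{OEYS} therefore survives the loss of cyclicity, and up to a constant factor no method based on Fourier coefficients uses fewer measurements. But the number it needs is, up to a constant factor, the square of the number used in Theorem \ref{thm:upper}.

\section{Noisy Retrieval of Non-Cyclic Shifts}\label{sec:noisy}

Suppose that we observe $\tilde{\bs z}=\bs z+\bs e_z$ and $\tilde{\bs v}=\bs v+\bs e_v$. The coefficient vectors in \eqref{eq:rho} have bounded norm, so the residuals amplify these errors by at most a constant.

\begin{thma}[\bf Shift Recovery from Noisy Gaussian Combs]\label{thm:noisy}
Assume that $\|\bs e_z\|,\|\bs e_v\|\le\gamma$. The errors may depend on the signals. With the matrix $\bs A_M$, the test \eqref{eq:test} applied to $\tilde{\bs z},\tilde{\bs v}$ fails with probability at most
\[
Cn^{5/2}e^{-\pi M^2}+Cn^3\gamma^2 .
\]
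\end{thma}

In particular, each measurement may be rounded to $O(\log(n/\varepsilon))$ binary places. The accuracy does have to grow with $n$, as a standard capacity argument shows.

\begin{thma}[\bf Limit at a Given Noise Level]\label{thm:snr}
Suppose that independent circular Gaussian noise of variance $1/\mathrm{SNR}$ is added to every entry of $\bs x$ and $\bs y$ before sensing. Then error probability at most $1/2$ requires
\[
m\ge\frac{\log(L/2)}{2\log(1+2\,\mathrm{SNR})}.
\]
\end{thma}

The gain over Fourier coefficients is thus a high-SNR effect. Sensor noise of fixed strength forces order $\log n$ measurements, while the unshared samples, which have comparable energy, do not.

\section{Conclusion}\label{sec:con}

When the shift does not wrap around, no bounded number of linear measurements retrieves it. The optimal number is $\sqrt{\log n}$ up to a factor $O(\sqrt{\log\log n})$, Fourier coefficients need order $\log n$, and error-free recovery needs order $\sqrt n$. The results are asymptotic, and we have not optimized constants. It remains open whether the factor $\log(2m)$ in Theorem \ref{thm:lower} can be removed, and how the optimum depends on the SNR between the regimes of Theorems \ref{thm:noisy} and \ref{thm:snr}.

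\appendices

\section{Proofs: Noise-Free Retrieval of Non-Cyclic Shifts}

Theorem \ref{thm:upper} follows from one lemma.

\begin{lem}[\bf Size of the Residuals]\label{lem:res}
There is $\eta=Cne^{-\pi M^2}$ such that, under $\mathcal H_l$, each $\rho_s$ is a centered circular Gaussian whose standard deviation is at most $\eta$ if $s=l$, and at least $0.8/n-\eta$ if $s\ne l$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:res}]
Put $\mu=s/\sigma$ and $F(t)=e^{-\pi\tau_t^2}\vartheta(\tau_t-2\mu)$ for $t\in\Z$. Since $L\le3n_0$, we have $0<\mu\le3M$. By \eqref{eq:theta}, $0.9\le\vartheta\le1.1$.

Equation \eqref{eq:exp1} expands $F(t)$ in the functions $\phi_k(t)$, and \eqref{eq:exp2} expands $F(t+s)$ in the functions $\psi_k(t)$, with the coefficients that appear in \eqref{eq:rho}. The terms omitted in \eqref{eq:rho} have $|k|>M$ and $|k+2\mu|>2M$, respectively. As $|\phi_k|,|\psi_k|\le1$, they contribute at most $Ce^{-\pi M^2}$ at each $t$. Hence
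\[
\rho_s=\sum_{t=0}^{n-1}\bigl(F(t)+O(e^{-\pi M^2})\bigr)u_{t-l}-\sum_{t=0}^{n-1}\bigl(F(t+s)+O(e^{-\pi M^2})\bigr)u_t .
\]
If $t<0$ or $t\ge n$, then both $t$ and $t+s$ are at distance at least $n_0$ from $t_0$, because $L+2n_0\le n$. Comparison with an integral gives $\sum_{|t-t_0|\ge n_0}F(t)\le C(1+\sigma)e^{-\pi M^2}$. Extending both sums to $\Z$, we get
\[
\rho_s=\sum_{t\in\Z}\bigl(F(t+l)-F(t+s)+\epsilon_t\bigr)u_t,\qquad\sum_t|\epsilon_t|\le\eta,
\]
with deterministic $\epsilon_t$. This proves the claim for $s=l$.

If $j=|s-l|\ge1$, then $F(t_0)\ge0.9$ and $F(t_0+nj)\le1.1e^{-16\pi}<0.1$. So one of the $n$ differences $F(t_0+ij)-F(t_0+(i+1)j)$, $0\le i<n$, is at least $0.8/n$. The corresponding coefficient of $\rho_s$ has modulus at least $0.8/n-\eta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
We may assume $\eta\le0.3/n$, since otherwise the claimed bound exceeds one for a suitable $C$. For $s\neq l$, the standard deviation of $\rho_s$ is then at least $1/(2n)$, so $\Pr(|\rho_s|\le b)\le4n^2b^2$ for every $b>0$. Also $\Pr(|\rho_l|>b)\le\eta^2/b^2$. The test therefore fails with probability at most $\eta^2/b^2+2n^3b^2$. Take $b^2=\eta n^{-3/2}$.
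\end{proof}

For the converse, identify the $i$th row of $\bs A$ with the polynomial $f_i(w)=\sum_tA_{it}w^t$. Polynomials carry the Euclidean norm of their coefficients. This is their $L^2$ norm for the uniform probability measure on the unit circle, and all densities on the circle refer to that measure.

Only the row space of $\bs A$ matters, so we may take the entries of the row vector $\bs f=(f_1,\dots,f_m)$ to be orthonormal. Let $\bs K_s$ be the Gram matrix of $(\bs f,w^s\bs f)$. Under $\mathcal H_s$, the variable $\bs d^T\bs z+\bs c^T\bs v$ has variance $\|\bs f\bs d+w^s\bs f\bs c\|^2$. So the covariance of $(\bs z,\bs v)$ is the complex conjugate of $\bs K_s$. Note that $\bs K_s$ has unit diagonal and $\bs K_s\preceq2\bs I$.

We bound $\det\bs K_s$ from below in four lemmas. In the first three, $\bs f$ is any orthonormal family of $m$ polynomials of degree less than $N$, where $N\ge2$. In particular, $m\le N$.

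Let $\partial=w\,\frac{d}{dw}$. The Wronskian of $g_1,\dots,g_k$ is $W(g_1,\dots,g_k)=\det(\partial^{i-1}g_j)_{i,j=1}^k$. For linearly independent polynomials of degree less than $N$, it is a nonzero polynomial of degree at most $N^2$. For a row vector $\bs g$ of polynomials and a point $\xi$ on the unit circle, let $\bs J_d[\bs g](\xi)$ be the matrix with rows
\[
(4N)^{-k-1}\,\partial^k\bs g(\xi),\qquad k=0,\dots,d-1 .
\]
Finally, put $\bs G_d(\xi)=\bs J_d[\bs f](\xi)^*\bs J_d[\bs f](\xi)$. This matrix is nondecreasing in $d$.

\begin{lem}[\bf Two Properties of Wronskians]\label{lem:wr}
Let $\bs g=(g_1,\dots,g_a)$ consist of linearly independent polynomials of degree less than $N$, and let $W_k=W(g_1,\dots,g_k)$. Let $|\xi|=1$, and suppose that all zeros of $W_1,\dots,W_a$ are at distance at least $\Delta\in(0,1]$ from $\xi$.
\begin{itemize}
\item[1)] If $d\le4N$ and $\bs J=\bs J_d[\bs g](\xi)$, then $\det(\bs J^*\bs J)\le(9N^2/\Delta)^{2ad}\,|W_a(\xi)|^2$.
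\item[2)] There is a monic polynomial $P$ of degree $a^2$ such that $W(\bs g,w^s\bs g)(\xi)=\xi^{as}W_a(\xi)^2P(s)$ for all integers $s\ge0$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:wr}]
Put $W_0=1$ and $\mathcal L_kF=W(g_1,\dots,g_k,F)/W_k$. Near $\xi$, this is the unique monic operator of order $k$ in $\partial$ that annihilates $g_1,\dots,g_k$. Since $\mathcal L_{k-1}g_k=W_k/W_{k-1}$, uniqueness gives
\[
\mathcal L_k=(\partial-b_k)\mathcal L_{k-1},\qquad b_k=\frac{\partial W_k}{W_k}-\frac{\partial W_{k-1}}{W_{k-1}} .
\]

1) Let $\bs H$ have rows $\mathcal L_0\bs g,\dots,\mathcal L_{a-1}\bs g$. It is triangular with determinant $W_a$. As $\mathcal L_a\bs g=0$, it satisfies $\partial\bs H=\bs B\bs H$, where $\bs B$ has diagonal $b_1,\dots,b_a$ and ones just above the diagonal.

Write $w=\xi e^\theta$ with $\theta$ complex, so that $\partial=d/d\theta$, and let $r=\Delta/(9N^2)$. For $|\theta|\le r$ we have $|w|\le2$ and $|w-\xi|\le\Delta/2$. Summing over the zeros of $W_k$ gives $|\partial W_k/W_k|\le4N^2/\Delta$, so $\|\bs B\|\le1/r$ on this disc. By Gr\"onwall's inequality, $\bs H(\xi e^\theta)=\bs\Phi(\theta)\bs H(\xi)$ with $\bs\Phi$ analytic and $\|\bs\Phi\|\le e$.

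The first row of $\bs H$ is $\bs g$. Cauchy's estimate therefore gives $\partial^k\bs g(\xi)=\bs c_k\bs H(\xi)$ with $\|\bs c_k\|\le e\,k!\,r^{-k}$. Since $k!\le(4N)^k$ for $k<d$, we get $\bs J=\bs T\bs H(\xi)$, where row $k$ of $\bs T$ has norm at most $r^{-k}$. Thus $\|\bs T\|\le r^{-d}$, and the claim follows.

2) In the Wronskian matrix of $(\bs g,w^s\bs g)$, replace the row operator $\partial^{a+k}$ by $(\partial-s)^k\mathcal L_a$, for $0\le k<a$. This is a unitriangular row operation, and it makes the lower left block zero. The upper left block has determinant $W_a$. Since $\partial(w^sg)=w^s(\partial+s)g$, the entries of the lower right block are $w^s$ times polynomials in $s$ of degree at most $a$, in which $s^a$ has coefficient $\partial^kg_j$. The determinant of that block is thus $w^{as}$ times a polynomial in $s$ with leading term $W_as^{a^2}$.
\end{proof}

The plan is to add terms $\bs G_d(\xi)\oplus\bs G_d(\xi)$ to $\bs K_s$ until its determinant is plainly large. The next lemma bounds how much one such term can raise the determinant. The bound depends on the number $a$ of directions in which the new term exceeds the earlier ones, but not on the size of the excess.

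\begin{lem}[\bf Cost of One Frequency]\label{lem:one}
Let $\bs Q$ be positive definite and $\bs X$ unitary, both $m\times m$. Let $|\xi|=1$ and $1\le d\le4N$. Define:
\begin{itemize}
\item $\bs g=\bs f\bs Q^{-1/2}\bs X$ and $W_k=W(g_1,\dots,g_k)$;
\item $\Delta$, the minimum of $1$ and the distance from $\xi$ to the zeros of $W_1\cdots W_m$;
\item $a$, the number of singular values of $\bs J_d[\bs f](\xi)\bs Q^{-1/2}$ that exceed one;
\item $\nu=|\det(\bs V^*\bs X_a)|$, where $\bs V$ holds the $a$ corresponding right singular vectors and $\bs X_a$ holds the first $a$ columns of $\bs X$. If $a=0$, then $\nu=1$.
\end{itemize}
Assume $2a\le d$ and $\nu\Delta>0$, and let $\bs Q'=\bs Q+\bs G_d(\xi)$. Then there is a monic polynomial $P$ of degree $a^2$ such that, for all integers $0\le s\le N$,
\[
|P(s)|^2\,\frac{\det(\bs K_s+\bs Q'\oplus\bs Q')}{\det(\bs K_s+\bs Q\oplus\bs Q)}\le\nu^{-4}(N/\Delta)^{Cd^2}.
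\]
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:one}]
A polynomial $F$ of degree less than $2N$ has $|\partial^kF(\xi)|\le(2N)^{k+1/2}\|F\|$, and hence $\|\bs J_d[F](\xi)\|\le\|F\|$. So the Gram matrix of the columns of $\bs J_d[\bs f,w^s\bs f](\xi)$ is $\preceq\bs K_s$. For $\bs E\succeq0$, the ratio
\[
\det(\bs S+\bs E)/\det\bs S=\det(\bs I+\bs E^{1/2}\bs S^{-1}\bs E^{1/2})
\]
is nonincreasing in $\bs S\succ0$. We may therefore replace $\bs K_s$ by that Gram matrix. After the change of basis $\bs Q^{-1/2}\bs X$ in both blocks, the ratio to be bounded is
\begin{equation}\label{eq:ratio}
\frac{\det(\bs I+\bs R^*\bs R+\bs J^*\bs J\oplus\bs J^*\bs J)}{\det(\bs I+\bs R^*\bs R)},\qquad
\bs J=\bs J_d[\bs g](\xi),\quad\bs R=\bs J_d[\bs g,w^s\bs g](\xi).
\end{equation}

By Leibniz' rule, $\bs R=[\bs J,\ \xi^s\bs Y\bs J]$, where $\bs Y$ is lower triangular with $Y_{kj}=\binom kj(s/4N)^{k-j}$. Thus $\|\bs Y\|\le2^d$ and $\bs R^*\bs R\preceq2\cdot4^d(\bs J^*\bs J\oplus\bs J^*\bs J)$. Let $\kappa_1,\dots,\kappa_a$ be the singular values of $\bs J$ that exceed one. Since $\bs J$ has rank at most $d$, the numerator in \eqref{eq:ratio} is at most
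\[
\det(\bs I+4^{d+1}\bs J^*\bs J)^2\le4^{2d(d+2)}(\kappa_1\cdots\kappa_a)^4 .
\]
This settles the case $a=0$, with $P=1$.

For $a\ge1$, let $\bs J'$ hold the first $a$ columns of $\bs J$. Then $\bs J'^*\bs J'\succeq\bs X_a^*\bs V\operatorname{diag}(\kappa_i^2)\bs V^*\bs X_a$. Part 1) of Lemma \ref{lem:wr} gives
\[
\nu^2(\kappa_1\cdots\kappa_a)^2\le(9N^2/\Delta)^{2ad}|W_a(\xi)|^2 .
\]
The denominator in \eqref{eq:ratio} is the sum of the squared moduli of all minors of $\bs R$. Keep the minor formed by the first $2a$ rows and the first $a$ columns of each half. By part 2) of Lemma \ref{lem:wr}, the denominator is at least
\[
(4N)^{-2a(2a+1)}|W_a(\xi)|^4|P(s)|^2 .
\]
The factor $|W_a(\xi)|^4$ cancels, and the lemma follows.
\end{proof}

Using Lemma \ref{lem:one} at $m$ frequencies with $a=m$ would give an exponent of order $m^3$. We obtain $m^2$ by ordering the frequencies so that the $i$th has $a\le2m/i$.

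\begin{lem}[\bf Volume Spanned by a Subspace and its Shift]\label{lem:vol}
For all but at most $4m^2$ integers $s\ge0$, we have $\det\bs K_s\ge N^{-Cm^2}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:vol}]
For $s>N$ we have $\bs K_s=\bs I$, so let $0\le s\le N$. Fix $\delta>0$. No constant below depends on $\delta$.

\emph{Step 1: Drawing the frequencies.} Draw $\zeta_1,\dots,\zeta_m$ on the unit circle with joint density $|D|^2/m!$, where $D=\det(f_i(\zeta_j))$. By orthonormality, any $i$ of these points have joint density
\[
\frac{(m-i)!}{m!}\det\bigl(\bs f(\zeta_j)\bs f(\zeta_k)^*\bigr)_{j,k=1}^i\le\frac{(m-i)!}{m!}N^i .
\]
The formula is the usual one for a determinantal projection process \cite{HKPV}. The inequality is Hadamard's, together with $\|\bs f(\zeta)\|^2\le N$. Since relative entropy is nonnegative, we also have $\E\log|D|^2\ge\log m!\ge0$.

\emph{Step 2: Ordering them.} Let $d_i=\lfloor4m/i\rfloor\le 4N$. We relabel the points as $\xi_m,\xi_{m-1},\dots,\xi_1$, in this order. When $i$ points remain, let $\bs S=\delta\bs I+\sum_\zeta\bs G_{d_i}(\zeta)$, with the sum over the remaining points. The $i$ numbers $\tr(\bs S^{-1}\bs G_{d_i}(\zeta))$ add up to at most $m$. Let $\xi_i$ be the point with the smallest one, breaking ties by index.

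Put $\bs Q_0=\delta\bs I$ and $\bs Q_i=\bs Q_{i-1}+\bs G_{d_i}(\xi_i)$. Since $d_j\ge d_i$ for $j\le i$, the matrix $\bs S$ used at stage $i$ satisfies $\bs S\preceq\bs Q_i$. The singular values $\kappa$ of $\bs J_{d_i}[\bs f](\xi_i)\bs Q_{i-1}^{-1/2}$ therefore satisfy
\[
\sum\frac{\kappa^2}{1+\kappa^2}=\tr\bigl(\bs Q_i^{-1}\bs G_{d_i}(\xi_i)\bigr)\le\frac mi .
\]
The number $a_i$ of those exceeding one is thus at most $\min\{m,2m/i\}$. It follows that
\[
2a_i\le d_i,\qquad\sum_ia_i^2\le m^2+4m^2\sum_{i\ge2}i^{-2}\le4m^2,\qquad\sum_id_i^2\le Cm^2 .
\]

\emph{Step 3: Multiplying the bounds.} Let $\bs X^{(1)},\dots,\bs X^{(m)}$ be Haar unitary matrices, independent of each other and of the points. Apply Lemma \ref{lem:one} to $\bs Q_{i-1},\bs X^{(i)},\xi_i,d_i$, and call the resulting quantities $\Delta_i,\nu_i,P_i$. Almost surely $\nu_i\Delta_i>0$, as Step 4 also shows. The product of the $m$ ratios telescopes. Moreover,
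\[
\det(\bs K_s+\bs Q_m\oplus\bs Q_m)\ge(\det\bs Q_m)^2\ge(4N)^{-4m}|D|^4,
\]
because $\bs Q_m\succeq(4N)^{-2}\sum_j\bs f(\zeta_j)^*\bs f(\zeta_j)$. With $P=P_1\cdots P_m$, we obtain for all $0\le s\le N$
\begin{equation}\label{eq:tele}
\det(\bs K_s+\delta\bs I)\ge|P(s)|^2e^{-Z},
\end{equation}
where
\[
Z=\sum_{i=1}^m\Bigl(4\log\frac1{\nu_i}+Cd_i^2\log\frac N{\Delta_i}\Bigr)+4m\log(4N)-4\log|D|
\]
does not depend on $s$.

\emph{Step 4: The mean of $Z$.} Condition first on all the points, which fixes $a_i$ and $\bs V$. Then $\nu_i^2$ has the law of $|\det(\bs V^*\bs\Gamma)|^2/\det(\bs\Gamma^*\bs\Gamma)$, where $\bs\Gamma$ is an $m\times a_i$ standard complex Gaussian matrix. The numerator is distributed as a product of Gamma variables with shapes $1,\dots,a_i$, each with mean logarithm at least $-1$. The denominator has mean logarithm at most $a_i\log m$, by the inequalities of Hadamard and Jensen. Hence
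\[
\E\log(1/\nu_i^2)\le d_i(1+\log m).
\]

Next, let $q_i$ be the conditional density of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$, and let $E_i=\E\log q_i(\xi_i)\ge0$. The tuple $(\xi_1,\dots,\xi_i)$ is always one of the $m!/(m-i)!$ ordered $i$-tuples of the original points. By Step 1, its density is at most $N^i$. The chain rule gives
\begin{equation}\label{eq:ent}
E_1+\dots+E_i\le i\log N .
\end{equation}
Given $\xi_1,\dots,\xi_{i-1}$ and $\bs X^{(i)}$, the zeros that define $\Delta_i$ are fixed, and there are at most $N^3$ of them. For every $\alpha\in\Ce$, the integral of $|\xi-\alpha|^{-1/2}$ over the circle is at most $C$. So $\Delta_i^{-1/2}$, as a function of $\xi_i$, has integral at most $CN^3$. By Jensen's inequality,
\[
\E\log\frac{\Delta_i^{-1/2}}{q_i(\xi_i)}\le\log(CN^3),\qquad\text{and so}\qquad\E\log\frac1{\Delta_i}\le2E_i+C\log N .
\]
As $d_i^2$ is nonincreasing, summation by parts and \eqref{eq:ent} give $\sum_id_i^2E_i\le(\log N)\sum_id_i^2$. Altogether, $\E Z\le Cm^2\log N$.

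\emph{Step 5: Counting the exceptions.} Fix an outcome for which \eqref{eq:tele} holds and $Z\le Cm^2\log N$. The polynomial $P$ is monic of degree at most $4m^2$. Each root is at distance less than $1/2$ from at most one integer. So $|P(s)|\ge2^{-4m^2}$ for all but $4m^2$ integers, and for these \eqref{eq:tele} gives $\det(\bs K_s+\delta\bs I)\ge N^{-Cm^2}$. If more than $4m^2$ integers in $[0,N]$ had $\det\bs K_s<N^{-Cm^2}$, this would be contradicted for small $\delta$.
\end{proof}

The last lemma removes the dependence on the window length.

\begin{lem}[\bf A Bound Independent of the Window Length]\label{lem:blocks}
Let $\bs A\in\Ce^{m\times n}$ have orthonormal rows, with $64m^2\le L$. Then $\det\bs K_s\ge(2m)^{-Cm^2}$ for at least $3L/4$ of the shifts $s\in\{1,\dots,L\}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:blocks}]
For subspaces $U_1,U_2$ of equal dimension, let $\Pi(U_1,U_2)$ be the Gram determinant of an orthonormal basis of $U_1$ followed by one of $U_2$. It equals $\prod_i(1-\kappa_i^2)$, where the $\kappa_i$ are the singular values of the matrix of inner products between the two bases. Passing to a submatrix does not increase singular values. So $\Pi$ does not decrease when $U_1,U_2$ are replaced by subspaces.

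Let $U$ be the span of $\bs f$. Put $h=\lfloor L/(64m^2)\rfloor\ge1$ and $B=\lceil n/h\rceil+1\le Cm^2$. Fix $0\le r<h$ and let $U'=U+w^rU$, which has dimension at most $2m$. Cut coefficient sequences into consecutive blocks of length $h$. Elements of $U'$ occupy only the first $B$ blocks, so all their blocks lie in one subspace of $\Ce^h$, of dimension $h'\le2mB$.

Rewrite each block in an orthonormal basis of that subspace, and concatenate the resulting blocks of length $h'$. This is an isometry on the polynomials whose blocks lie in the subspace. It turns multiplication by $w^h$ into multiplication by $w^{h'}$, and it maps $U'$ to polynomials of degree less than $N=2mB^2\le Cm^5$. By Lemma \ref{lem:vol}, all but at most $16m^2$ integers $j\ge0$ satisfy
\[
\det\bs K_{r+jh}=\Pi(U,w^{r+jh}U)\ge\Pi(U',w^{jh}U')\ge(2m)^{-Cm^2}.
\]
Summing over $r$, there are at most $16m^2h\le L/4$ exceptional shifts.
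\end{proof}

We can now prove the converse.

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Take the rows of $\bs A$ to be orthonormal. By Lemma \ref{lem:blocks}, at least $3L/4$ shifts have $\det\bs K_s\ge e^{-\Lambda}$, where $\Lambda=Cm^2\log(2m)$. Call them good, and let $p_s$ be the density of $(\bs z,\bs v)$ under a good $\mathcal H_s$.

Since $\bs K_s\preceq2\bs I$, we have $p_s\le4^me^\Lambda p$, where $p$ is the circular Gaussian density on $\Ce^{2m}$ with covariance $2\bs I$. The decision regions are disjoint, so the probability of success is at most $1/4+4^me^\Lambda/L$. As $\varepsilon\le1/2$, this gives
\begin{equation}\label{eq:Lbound}
L\le4^{m+1}e^\Lambda .
\end{equation}

Next, take two distinct good shifts $s,s'$. A Gaussian integral and Hadamard's inequality give
\[
\int\sqrt{p_sp_{s'}}=\frac{\sqrt{\det\bs K_s\det\bs K_{s'}}}{\det\bigl((\bs K_s+\bs K_{s'})/2\bigr)}\ge e^{-\Lambda}.
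\]
By the Cauchy--Schwarz inequality, $\int\min\{p_s,p_{s'}\}\ge e^{-2\Lambda}/2$. The error probabilities under $\mathcal H_s$ and $\mathcal H_{s'}$ add up to at least this integral, so $\varepsilon\ge e^{-2\Lambda}/(2L)$. Together with \eqref{eq:Lbound}, this gives $\log(n/\varepsilon)\le Cm^2\log(2m)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:zero}]
Suppose that $\bs A$ allows error-free recovery. Let $U$ be its row space, and let $T$ be the set of degrees of nonzero elements of $U$. Then $|T|=\dim U\le m$. Two nonsingular Gaussian laws have positive densities and cannot be told apart without error. So $\bs K_s$ is singular for all but at most one $s\in\{1,\dots,L\}$. If $\bs K_s$ is singular, then $U\cap w^sU\ne\{0\}$, so $s$ is a difference of two elements of $T$. Hence $m\ge r(n)$.

Conversely, sample both signals on a set $T$ as in the definition of $r(n)$. If $s=t-t'$ with $t,t'\in T$, then $y_t=x_{t'}$ holds under $\mathcal H_s$ and has probability zero under every other hypothesis. The one shift that may not be a difference is identified by elimination.

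Counting differences gives $\binom{r(n)}2\ge L-1$. For the upper bound, take $h=\lceil\sqrt L\,\rceil$ and $T=\{0,\dots,h-1\}\cup\{h,2h,\dots,\lceil L/h\rceil h\}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:main}]
The case $\varepsilon=0$ follows from Theorem \ref{thm:zero}. For $\varepsilon>0$, the upper bound is the better of Theorems \ref{thm:upper} and \ref{thm:zero}. For the lower bound, either $64m^2>L$, in which case $m\ge c\sqrt\lambda$, or Theorem \ref{thm:lower} gives $m^2\log(2m)\ge c\lambda$.
\end{proof}

\section{Proofs: Retrieval using Fourier Coefficients}

We use Tur\'an's first main theorem \cite{Turan} in the following form. If $|\zeta_1|=\dots=|\zeta_r|=1$, $b_1,\dots,b_r\in\Ce$, and $a\ge0$ is an integer, then
\begin{equation}\label{eq:turan}
\Bigl|\sum_jb_j\Bigr|\le\Bigl(\frac{2e(a+r)}r\Bigr)^r\max_{a<\nu\le a+r}\Bigl|\sum_jb_j\zeta_j^\nu\Bigr|,
\end{equation}
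where the maximum is over integers $\nu$. For $\bs c\in\Ce^{\mathcal K}$, write $\hat c(t)=n^{-1/2}\sum_kc_k\omega^{-kt}$. The sum of $|\hat c|^2$ over a period is $\|\bs c\|^2$.

\begin{lem}[\bf Fourier Sums on an Interval]\label{lem:cluster}
There is an absolute constant $\Gamma\ge2$ with the following property. Let $m\le n/16$. Join two frequencies in $\mathcal K$ if their distance modulo $n$ is less than $R=m\Gamma^{2m}$. Call the connected components clusters, and let $r_k$ be the size of the cluster containing $k$. Then, for every interval $I$ of $\lceil n/8\rceil$ integers and every $\bs c$,
\[
\sum_k\Gamma^{-2r_k}|c_k|^2\le2\sum_{t\in I}|\hat c(t)|^2 .
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:cluster}]
Suppose first that $\bs c$ is supported on $r$ frequencies, and let $h=\lfloor|I|/r\rfloor\ge n/(16r)$. For each of the $n$ integers $t$ immediately preceding $I$, there is $0\le a\le16r$ such that $t+(a+1)h,\dots,t+(a+r)h$ lie in $I$. By \eqref{eq:turan}, $|\hat c(t)|$ is at most $(34e)^r$ times the largest value of $|\hat c|$ at these points. Each point of $I$ is used by at most $n/h+1\le17r$ values of $t$. Hence, for a suitable $\Gamma$,
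\[
\|\bs c\|^2\le17r(34e)^{2r}\sum_{t\in I}|\hat c(t)|^2\le\Gamma^{2r}\sum_{t\in I}|\hat c(t)|^2 .
\]

For general $\bs c$, apply this to each cluster. If $k,k'$ lie in different clusters, summing a geometric series gives $n^{-1}|\sum_{t\in I}\omega^{(k-k')t}|\le1/(2R)$. The cross terms in $\sum_{t\in I}|\hat c(t)|^2$ thus have total modulus at most
\[
\frac{m\|\bs c\|^2}{2R}=\frac12\Gamma^{-2m}\|\bs c\|^2\le\frac12\sum_k\Gamma^{-2r_k}|c_k|^2. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fourier}]
1) Let $\mathcal K$ be a uniformly random set of size $m$. For each $j\not\equiv0\pmod n$, Hoeffding's inequality for sampling without replacement shows that $\sum_{k\in\mathcal K}\cos(2\pi kj/n)>m/2$ has probability at most $e^{-m/8}\le1/n$. Fix a set for which none of these $n-1$ events occurs.

The statistic in \eqref{eq:corr} has mean $(1-l/n)\sum_k\cos(2\pi k(s-l)/n)$. Its mean at $s=l$ therefore exceeds its mean at any other $s$ by at least $m/4$. It is a Hermitian form of norm $1/2$ in a Gaussian vector with covariance $\preceq2\bs I$. So it is a combination of $2m$ independent standard exponential variables with coefficients in $[-1,1]$. By Bernstein's inequality, it deviates from its mean by $m/8$ or more with probability at most $2e^{-cm}$. A union bound over $s$ finishes the proof.

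2) We may assume $m\le n/16$. Under $\mathcal H_s$, we have $\bs c^T\bs v+\bs d^T\bs z=\sum_th_s(t)u_t$, where
\[
h_s(t)=\hat c(t)1_{[0,n)}(t)+\hat d(t+s)1_{[-s,n-s)}(t).
\]
Let $s\ge n/8$. Only the second term is present on $[-s,0)$, so Lemma \ref{lem:cluster} gives
\begin{equation}\label{eq:dk}
\sum_k\Gamma^{-2r_k}|d_k|^2\le2\|h_s\|^2 .
\end{equation}
In particular, $h_s=0$ forces $\bs d=0$ and then $\bs c=0$, so $\bs K_s$ is nonsingular.

Choose one representative in each cluster. Partition the shifts $s\ge n/8$ into cells so that any $s,s'$ in one cell satisfy
\[
|s-s'|\le\frac n{m^2\Gamma^{4m}},\qquad|\omega^{ks}-\omega^{ks'}|\le\Gamma^{-r_k}\quad\text{for each representative }k .
\]
The cluster sizes add up to $m$, so $C^m$ cells suffice. Every frequency is within $mR$ of its representative modulo $n$. Hence, for $s,s'$ in one cell and every $k\in\mathcal K$,
\[
|\omega^{ks}-\omega^{ks'}|\le\Gamma^{-r_k}+2\pi\Gamma^{-2m}\le8\Gamma^{-r_k}.
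\]
Now write
\[
h_{s'}(t)-h_s(t)=\bigl(\hat d(t+s')-\hat d(t+s)\bigr)1_{[-s,n-s)}(t)+\hat d(t+s')\bigl(1_{[-s',n-s')}-1_{[-s,n-s)}\bigr)(t).
\]
By Parseval's identity and \eqref{eq:dk}, the first term has squared norm at most $128\|h_s\|^2$. The second has squared norm at most $2|s-s'|\,m\|\bs d\|^2/n\le4\|h_s\|^2$. Thus $\|h_{s'}\|\le15\|h_s\|$ for all $\bs c,\bs d$. This means $\bs K_{s'}\preceq225\bs K_s$, and the same holds with $s,s'$ exchanged.

Fix one shift $s$ in a cell. Every density in that cell is then at most $225^{4m}$ times the Gaussian density with covariance $225\overline{\bs K_s}$. So the success probabilities of the shifts in one cell add up to at most $C^m$. The overall probability of success is at most $n/(8L)+C^m/L\le1/3+C^m/L$. If this is at least $1/2$, then $C^m\ge L/6$. Since also $m\ge1$, we get $m\ge c\log n$.
\end{proof}

\section{Proofs: Noisy Retrieval of Non-Cyclic Shifts}

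\begin{proof}[\bf Proof of Theorem \ref{thm:noisy}]
Both coefficient vectors in \eqref{eq:rho} have norm at most $C$, so the noise changes each residual by at most $C\gamma$. The test therefore succeeds if the noise-free residuals satisfy $|\rho_l|\le b$ and $|\rho_s|>b+2C\gamma$ for all $s\ne l$. As in the proof of Theorem \ref{thm:upper}, we may assume $\eta\le0.3/n$, and this event then fails with probability at most $\eta^2/b^2+2n^3(b+2C\gamma)^2$. Take $b^2=\eta n^{-3/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:snr}]
Take the rows of $\bs A$ to be orthonormal. Under every hypothesis, the covariance of the measurements lies between $\bs I/\mathrm{SNR}$ and $(2+1/\mathrm{SNR})\bs I$. Each density is thus at most $(1+2\,\mathrm{SNR})^{2m}$ times the Gaussian density with the larger covariance. The probability of success is therefore at most $(1+2\,\mathrm{SNR})^{2m}/L$.
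\end{proof}

\end{document}
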